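# How Broad and How Deep Must a Relational Neural Network Be to Plan?

Claude

*Autonomous unpublished manuscript*

## Abstract

A goal-conditioned policy can be viewed as a circuit, whose size should depend on the structure of the planning problem. Mao et al. (2023) state that a problem of regression width $k$ and horizon $T$ has a relational neural network policy of depth $O(T)$ and breadth $(k+1)\beta$, where $\beta$ is the predicate arity. We show that this statement fails: in one fixed domain, problems of width $0$ with $n$ objects can require breadth $\Omega(\sqrt n)$. We then prove a sharp replacement. If the regression rules satisfy a closure condition and the network can read the initial state, then depth $O(T)$ and breadth $k\beta+\max\{\alpha,3\beta\}$ suffice for optimal planning, where $\alpha$ is the action arity. Neither hypothesis can be dropped. The breadth is exactly optimal for all $k\ge1$, $\beta\ge2$ and $\alpha\ge2\beta$, and the depth is optimal at every constant breadth. Given a regression rule selector of depth $D_r$ and bounded width, we also reduce the depth for $d$ regression steps from $O(d\cdot D_r)$ to $D_r+O(\log d)$.

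## 1 Introduction

A relational neural network (RelNN) computes features of tuples of objects, using weights shared between tuples. Its two main resources are its *depth*, the number of layers, and its *breadth*, the length of the tuples. Mao et al. (2023) related these resources to a parameter of planning problems, the strong optimally-serializable (SOS) width. Their Theorem 4.2 compiles problems of SOS width $k$ into $\mathit{RelNN}[O(T),(k+1)\beta]$. Their Theorem 4.3 gives a shallower policy when a network for selecting regression rules is available.

However, these bounds come without matching lower bounds, and the proof of the first has two gaps. It keeps one state for each tuple of atoms, although an equivariant network cannot always choose one. It also assumes that repeating the search after an action recovers the rest of the plan, although that action may have increased the width. We show that each gap leads to a counterexample, and we determine the correct bounds.

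| Setting | Mao et al. (2023) | This paper |
|---|---|---|
| SOS width $k$, current state only | breadth $(k+1)\beta$ | no constant breadth suffices, even for $k=0$ (Theorem 5.3) |
| Closed SOS width $k$, initial state retained | | breadth $k\beta+\max\{\alpha,3\beta\}$, depth $O(T)$ (Theorem 4.1), with matching lower bounds (Theorems 5.1, 5.2) |
| Rule selector of bounded width | depth $O(d\cdot D_r)$ | depth $D_r+O(\log d)$ at a larger constant breadth (Theorem 4.2); the logarithm is necessary (Theorem 5.4) |

These results have three implications for policy design. A policy may need its initial state even in a deterministic, fully observed problem. No constant breadth makes sublinear depth sufficient in general. With a rule selector, extra breadth reduces depth exponentially. Section 2 fixes notation, Section 3 gives a search algorithm that breaks no ties, Section 4 compiles it, and Section 5 states the lower bounds. The appendix contains all deferred proofs.

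## 2 Preliminaries: Planning Problems and Runs

We use STRIPS with positive preconditions. A *domain* has finitely many predicates of arity at most $\beta$ and finitely many action schemas with at most $\alpha$ parameters. A state is a set of ground atoms. A ground action $a$ is applicable in $s$ if $\mathit{pre}(a)\subseteq s$, and it produces
$$s[a]=(s\cup \mathit{add}(a))\setminus \mathit{del}(a).$$

A *problem* consists of a set $U$ of $n$ objects, an initial state $s_0$ and a goal atom $g$. A *run* is an action sequence executable from $s_0$, and a *plan* is a run that achieves $g$. For a set of atoms $X$, let $\mathrm{Opt}(X)$ be the set of shortest runs whose final state contains $X$. The *horizon* $T$ is the length of a shortest plan. Constants in upper bounds may depend on the domain and on $k$.

## 3 Regression Chains and Width

### 3.1 Serialized Regression Rules

A regression rule has the form
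$$q^{c}\ \leftarrow\ p_1^{\,c\cup c_1},\dots,p_m^{\,c\cup c_m}\ \|\ a .$$
Here $q\in\mathit{add}(a)$, the constraint set $c$ is disjoint from $\mathit{del}(a)$, and $p_1,\dots,p_m$ lists $\mathit{pre}(a)$. Writing $P_i=\{p_1,\dots,p_i\}$, we require $c_i\subseteq P_{i-1}$. The *width* of the rule is $|c|+\max_i|c_i|$, and its *head set* is $c\cup\{q\}$.

Serialized goal regression search (S-GRS) solves $q^c$ from a given state as follows. If $q$ holds, it returns the empty sequence. Otherwise it tries each rule for $q^c$ that has no subgoal on the goal stack. It solves the subgoals in order, each from the state left by the previous one, and appends $a$. It returns the shortest result.

**Definition 3.1 (SOS width).** A rule is *SOS* if the following hold.

- **(S1)** For every $i$, each run in $\mathrm{Opt}(c\cup P_{i-1})$ extends to a run in $\mathrm{Opt}(c\cup P_i)$ by steps that delete no atom of $c\cup P_{i-1}$.
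- **(S2)** $\mathrm{Opt}(c\cup P_m)$ is nonempty, and appending $a$ to any of its runs gives a run in $\mathrm{Opt}(c\cup\{q\})$.
- **(S3)** For every $i$, $\mathrm{Opt}(c\cup c_i\cup\{p_i\})\subseteq\mathrm{Opt}(c\cup P_i)$.

A problem has *SOS width at most $k$* if S-GRS solves $g^\emptyset$ from $s_0$ using a set $\mathcal R$ of SOS rules of width at most $k$.

This restates Definitions 3.1–3.4 of Mao et al., with two conventions made explicit. The extension in (S1) must exist, as in their informal explanation. Optimality under a constraint $c$ refers to goals that include $c$, as in their form of (S3). Our width-$0$ examples have no constraints. They also satisfy (S3) with arbitrary atoms added on both sides, which is the strongest reading of that condition.

A *support* of a rule is a set $t$, equal to $c$ or to some $c\cup c_i\cup\{p_i\}$, such that $\mathrm{Opt}(t)\subseteq\mathrm{Opt}(c\cup P_m)$. By (S3), the last subgoal always gives a support.

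**Definition 3.2 (Closed SOS width).** A rule set $\mathcal R$ is *closed* if each of its rules has a support that is contained in $s_0$ or is the head set of a rule in $\mathcal R$. *Closed SOS width* is SOS width restricted to closed rule sets.

### 3.2 Chain Width

Our upper bound needs only a part of this structure. A *link* is a triple $(t,a,t')$ with $|t|\le k+1$ such that, for some $c$ with $|c|\le k$ and some $q\in\mathit{add}(a)$,
$$c\subseteq t\subseteq c\cup\mathit{pre}(a),\qquad t'=c\cup\{q\}.$$

**Definition 3.3 (Chain width).** A problem has *chain width at most $k$* if there are links $(t_{i-1},a_i,t_i)$, for $1\le i\le T$, with $t_0\subseteq s_0$ and $t_T=\{g\}$, such that appending $a_i$ to any run in $\mathrm{Opt}(t_{i-1})$ gives a run in $\mathrm{Opt}(t_i)$.

This adapts the tuple chains of Lipovetzky and Geffner (2012), in which the appended action may depend on the run. For example, clearing a block in Blocks World has chain width at most $1$. The chain alternates between sets $\{\mathit{clear}(x),\mathit{handsfree}\}$ and $\{\mathit{clear}(y)\}$, where $x$ is initially on $y$.

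**Lemma 3.1.** Closed SOS width at most $k$ implies chain width at most $k$.

*Proof.* If $g\in s_0$, use the empty chain. Otherwise $\{g\}$ is a head set. Given a rule with head set $t'$ and action $a$, let $t$ be the support supplied by closure. Then $(t,a,t')$ is a link. By (S2), appending $a$ maps $\mathrm{Opt}(t)$ into $\mathrm{Opt}(t')$. The optimal length for $t$ is therefore one less than that for $t'$, so repeating this step reaches a subset of $s_0$ after $T$ links. ∎

### 3.3 Intersection Search

When several states reach a tuple at the same time, we keep their intersection. Let $F_0$ consist of all $t\subseteq s_0$ with $|t|\le k+1$, and put $M(t)=s_0$ for these sets. In round $i\ge1$, a link $(t,a,t')$ becomes *active* if
$$t\in F_{i-1},\qquad t'\notin F_0\cup\dots\cup F_{i-1},\qquad \mathit{pre}(a)\subseteq M(t),\qquad t'\subseteq M(t)[a].$$
Let $F_i$ be the set of targets $t'$ of these links, and define
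$$M(t')=\bigcap\big\{M(t)[a] : (t,a,t')\text{ is active}\big\}.$$

Next, put $\mathit{Goal}^0=\{\{g\}\}$, and let $\mathit{Goal}^j$ be the set of sources of active links into $\mathit{Goal}^{j-1}$. For the current state $s$, let $j(s)$ be the least $j$ such that $M(t)\subseteq s$ for some $t\in\mathit{Goal}^j$. If $j(s)\ge1$, the search *recommends* every action $a$ that has an active link $(t,a,t')$ with $M(t)\subseteq s$ and $t'\in\mathit{Goal}^{j(s)-1}$.

**Theorem 3.1.** Suppose the chain width is at most $k$. Starting from $s_0$ and following recommended actions, a recommendation exists until $g$ holds, and $g$ is reached in exactly $T$ steps.

*Proof idea.* Each $M(t_i)$ is an intersection of optimal states for $t_i$, so it retains the preconditions of $a_{i+1}$. The full proof is in Appendix A.

## 4 Policy Realization

### 4.1 Relational Networks and Pebble Games

A network in $\mathit{RelNN}[D,B]$ has a feature vector $h_\ell(\bar u)$ for each $\bar u\in U^B$ and $0\le\ell\le D$. The vector $h_0(\bar u)$ records the equalities and input atoms among the entries of $\bar u$. A layer computes
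$$h_{\ell+1}(\bar u)=\Phi_\ell\Big(\big(h_\ell(\bar u\circ\tau)\big)_{\tau:[B]\to[B]},\ \big(\mathrm{Agg}_\ell\{\!\{h_\ell(\bar u[j\leftarrow o]):o\in U\}\!\}\big)_{j\le B}\Big).$$
Tensors of lower arity ignore some coordinates. The goal, and $s_0$ when it is supplied, are encoded by copies of the predicates. There are no object identifiers.

An action's score is read from the final feature of its argument tuple, padded by repetition. The policy executes an applicable action of maximum score, breaking ties uniformly at random.

Our constructions use sum aggregation, a bounded number of channels, affine maps, ReLUs, and products with $0/1$ features. Boolean operations, re-indexing, quantification, summation and comparison of integers then each take $O(1)$ layers. Our lower bounds allow arbitrary $\Phi_\ell$ and $\mathrm{Agg}_\ell$.

The lower bounds use the bijective $B$-pebble game (Hella, 1996). A position is a set of at most $B$ pairs of objects from two structures. In each round, Spoiler discards pairs until at most $B-1$ remain. Duplicator then offers a bijection $\varphi$ between the universes, and Spoiler adds a pair $(o,\varphi(o))$. Duplicator *survives* as long as the positions are partial isomorphisms. The following fact is standard.

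**Lemma 4.1.** If Duplicator can survive $D$ rounds from the position pairing $\bar u$ with $\bar u'$, then $h_D(\bar u)=h_D(\bar u')$.

*Proof.* Induct on $D$. Re-indexed tuples give subpositions. The bijection offered after the $j$-th pair is discarded matches the two multisets in the $j$-th aggregation. ∎

### 4.2 Compilation of Intersection Search

**Theorem 4.1 (Sharp compilation).** Fix a domain and $k\ge0$, and let
$$B^*=k\beta+\max\{\alpha,3\beta\}.$$
For every $\hat T\ge1$, there is a network in $\mathit{RelNN}[O(\hat T),B^*]$ with inputs $(s_0,s,g)$ that optimally solves every problem of chain width at most $k$ and horizon at most $\hat T$, however ties are broken. This includes every such problem of closed SOS width at most $k$. Apart from initialization, the network consists of two fixed blocks, each repeated $\hat T$ times.

*Proof sketch.* A link is determined by a constraint set and an action, which use $k\beta+\alpha$ coordinates. The update of $M$ also involves an arbitrary atom $p$. We avoid storing $p$ together with the action by counting the actions that add or delete it. These counts are indexed by at most $k+3$ atoms. The full proof is in Appendix B.

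**Remark.** The network needs neither the rules nor the chain. If the current state $s$ is supplied in place of $s_0$, it outputs optimal actions whenever the problem starting at $s$ has chain width at most $k$. The extra input is therefore unnecessary when the width stays bounded along all optimal plans.

### 4.3 Compilation with a Regression Rule Selector

A *selector* maps $(s,q,c)$ to one ground rule for $q^c$. It defines a policy through the following descent from $(g,\emptyset)$. If all preconditions of the selected rule hold in $s$, output its action. Otherwise, move to $(p_i,c\cup c_i)$, where $p_i$ is the first false precondition.

As in Mao et al., the selector has *width $k$* if the constraint sets in these descents have at most $k$ atoms. Their construction evaluates the selector once for each step of the descent. We evaluate it once in total and then use repeated squaring.

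**Theorem 4.2 (Compilation in logarithmic depth).** Suppose a selector of width $k$ is computed in $\mathit{RelNN}[D_r,B_r]$, with $q$ and $c$ supplied as marked atoms. Suppose its descents stop within $d\ge2$ steps, and put $m=(k+1)\beta$. Then its policy is computed from $(s,g)$ in
$$\mathit{RelNN}\big[D_r+O(\log d),\ \max\{B_r+m,\,3m\}\big].$$

*Proof.* Represent a pair $x=(q,c)$ by a channel, which lists its predicates, and at most $m$ coordinates, which list their arguments. Reserve these coordinates and run the selector on $B_r$ others. The marked atoms are obtained by equality tests against the reserved coordinates. This evaluates the selector at every $x$ in $D_r+O(1)$ layers.

Let $N(x,x')$ mean that one descent step takes $x$ to $x'$, where a pair that outputs an action is taken to itself. The successor of $x$ uses only objects of $x$ and arguments of the selected action. Hence $N$ is obtained in $O(1)$ layers by quantifying out the other arguments, re-indexing and testing equalities.

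Now apply the update
$$N(x,x')\ \leftarrow\ \exists y\,\big(N(x,y)\wedge N(y,x')\big)$$
$\lceil\log_2d\rceil$ times. Each application uses $3m$ coordinates and $O(1)$ layers. The resulting relation takes $(g,\emptyset)$ to the last pair of its descent. Output the action selected at that pair. ∎

A terminating descent never repeats a pair, so we may take $d=O(n^m)$. The depth is thus always $D_r+O(\log n)$.

## 5 Problem Analysis and Lower Bounds

The following lower bounds are unconditional, and they hold even for networks designed for a single problem. Unless stated otherwise, the network may read $s_0$. To *fail* means to enter a state from which the goal is unreachable, so Theorems 5.1–5.3 also apply to suboptimal policies.

**Theorem 5.1 (Breadth).** Let $k\ge1$, $\beta\ge2$ and $\alpha\ge2\beta$. There is a domain with these arity bounds, and a problem in it of closed SOS width at most $k$, on which every network of breadth less than $B^*$ fails with probability at least $1/2$, regardless of depth.

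*Proof idea.* The constraints hold $k\beta$ vertices of a parity gadget on a complete graph. The remaining vertices are checked by one action or by a cycle through three $\beta$-tuples. See Appendix C.2.

The next two theorems use one fixed domain, with $\beta=4$ and $\alpha=5$. Let $B\ge5$.

**Theorem 5.2 (Depth).** There is an absolute constant $\varepsilon>0$ with the following property. For every $B$, there are problems of closed SOS width $0$, with arbitrarily large $T$ and $n=O(T)$, on which every network of breadth $B$ and depth at most $\varepsilon T/(B^3\log^2B)$ fails with probability at least $1/2$.

*Proof idea.* The first action must predict the result of a long linear computation in which no small set of values summarizes the earlier ones. See Appendix C.6.

**Theorem 5.3 (Both hypotheses are necessary).** For every $B$, the following hold for networks of breadth $B$ and arbitrary depth.

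**(a)** There is a problem of closed SOS width $0$ with $O(B^2)$ objects on which every network that reads only $(s,g)$ fails with probability at least $1/4$.

**(b)** There is a problem of SOS width at most $2$ with $O(B)$ objects on which every network fails with probability at least $1/2$. This problem has width $1$ in the sense of Lipovetzky and Geffner (2012).

*Proof idea.* In (a), two optimal first actions look identical. One preserves width $0$. The other leads to a state in which the information identifying a plan has been lost. In (b), the search has to make many symmetric choices. See Appendices C.4 and C.5.

Part (a) refutes Theorem 4.2 of Mao et al., even if its breadth is replaced by any function of $k$ and the domain. Part (b) shows that equivariant networks of bounded breadth cannot simulate the search algorithm IW(1). Their proof relies on simulating IW.

**Theorem 5.4 (Blocks World).** Optimal policies for the goal $\mathit{clear}(x)$ require depth $\log_2n-O(1)$ at any breadth.

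*Proof.* Take two towers of height $h=\lfloor n/2\rfloor$, leaving any extra block on the table, and let $x$ be the bottom of the first tower. The only optimal first action unstacks the top of that tower. Pair this action with its counterpart in the other tower.

Duplicator maintains levels $l<l'$ with no pebble strictly between them. She fixes the blocks at levels at most $l$ and exchanges the towers at levels at least $l'$. Initially $l=1$ and $l'=h-1$. In each round she switches from fixing to exchanging at the midpoint, so the gap shrinks by a factor of at most two. She survives while $l'-l\ge2$. Lemma 4.1 completes the proof. ∎

Mao et al. give a constant-depth selector of width $1$ for this goal. With Theorem 4.2, the optimal depth at a sufficiently large constant breadth is therefore $\Theta(\log n)$. Their construction has linear depth.

## 6 Related Work and Conclusion

The closest work is that of Mao et al. (2023), from which we take the setting and the idea of storing a state for each tuple. Tuple chains and novelty pruning are due to Lipovetzky and Geffner (2012), and Bonet and Geffner (2024) relate width to general policies. Intersecting facts where paths merge is familiar from data-flow analysis (Kildall, 1973) and landmark propagation (Zhu and Givan, 2003).

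Ståhlberg et al. (2022) and Drexler et al. (2024) study the logical expressiveness needed in planning benchmarks. Khandelwal and Sheth (2026) use the construction of Cai, Fürer and Immerman (1992) to give a fixed domain in which no fixed Weisfeiler–Leman dimension determines optimal plan length. Their result does not restrict planning width. Our lower bounds hold under a width restriction and match an upper bound.

Lemma C.1 is the standard Cai–Fürer–Immerman argument, in the treewidth form used by Dawar and Richerby (2007). The observation that symmetric choices decide such parity problems goes back to Gire and Hoang (1998). Grohe, Lichter and Neuen (2023) proved linear round lower bounds for layered parity systems at every fixed number of pebbles. Theorem 5.2 transfers this phenomenon to width-$0$ planning, with random matrices in place of their expanders. Repeated squaring is classical, and Sanford et al. (2024) use a related doubling argument for transformers.

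**Conclusion.** Bounded SOS width alone does not guarantee a policy of bounded breadth. With closed rules and access to the initial state, the worst-case breadth is $k\beta+\max\{\alpha,3\beta\}$ and the worst-case depth is $\Theta(T)$. We have not determined the exact breadth outside the parameter range of Theorem 5.1. Our lower bounds use equivariance, so they do not cover networks with object identifiers or positional encodings.

## References

- B. Bonet and H. Geffner. General policies, subgoal structure, and planning width. *JAIR*, 2024.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. *CSL*, 2007.
- D. Drexler, S. Ståhlberg, B. Bonet and H. Geffner. Symmetries and expressive requirements for learning general policies. *KR*, 2024.
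- F. Gire and H. K. Hoang. An extension of fixpoint logic with a symmetry-based choice construct. *Information and Computation*, 1998.
- M. Grohe, M. Lichter and D. Neuen. The iteration number of the Weisfeiler–Leman algorithm. *LICS*, 2023.
- M. Grohe and D. Marx. On tree width, bramble size, and expansion. *JCTB*, 2009.
- L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 1996.
- V. Khandelwal and A. Sheth. Plan length is not difficulty: Matched planning tasks and Weisfeiler–Leman limits for learned heuristics. arXiv:2612.33608, 2026.
- G. Kildall. A unified approach to global program optimization. *POPL*, 1973.
- N. Lipovetzky and H. Geffner. Width and serialization of classical planning problems. *ECAI*, 2012.
- J. Mao, T. Lozano-Pérez, J. B. Tenenbaum and L. P. Kaelbling. What planning problems can a relational neural network solve? *NeurIPS*, 2023. arXiv:2312.03682.
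- C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.
- P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *JCTB*, 1993.
- S. Ståhlberg, B. Bonet and H. Geffner. Learning general optimal policies with graph neural networks: Expressive power, transparency, and limits. *ICAPS*, 2022.
- L. Zhu and R. Givan. Landmark extraction via planning graph propagation. *ICAPS Doctoral Consortium*, 2003.

# Appendix

Appendix A proves the correctness of intersection search, Appendix B compiles it, and Appendix C constructs the hard problems.

## A Proof of Theorem 3.1: Intersection Search

We first claim that if $t\in F_i$, then $t\subseteq M(t)$, and $M(t)$ is the intersection of the final states of a nonempty set of runs of length $i$.

This holds for $i=0$. For the inductive step, an action applicable in an intersection is applicable in each intersected state, and
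$$\Big(\bigcap_\lambda s_\lambda\Big)[a]=\bigcap_\lambda s_\lambda[a].$$
Taking together the extended runs from all active links into $t$ proves the claim.

Now fix a chain. By its definition, the runs in $\mathrm{Opt}(t_i)$ have length $i$. We show by induction that $t_i\in F_i$ and that the links of the chain are active. Certainly $t_0\in F_0$.

Suppose $t_{i-1}\in F_{i-1}$. By the claim, all runs defining $M(t_{i-1})$ belong to $\mathrm{Opt}(t_{i-1})$. Each of their final states contains $\mathit{pre}(a_i)$, and its successor under $a_i$ contains $t_i$. Hence
$$\mathit{pre}(a_i)\subseteq M(t_{i-1}),\qquad t_i\subseteq M(t_{i-1})[a_i].$$
The claim also excludes $t_i$ from every earlier $F_j$. The link is therefore active.

It follows that $t_0\in\mathit{Goal}^T$, so $j(s_0)\le T$. If $a$ is recommended in $s$ through the link $(t,a,t')$, then $a$ is applicable and
$$s[a]\supseteq M(t)[a]\supseteq M(t').$$
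Thus $j(s[a])<j(s)$. A recommendation exists whenever $j(s)\ge1$, and $j(s)=0$ implies $g\in s$. The goal is reached within $T$ steps, which is optimal. ∎

## B Proof of Theorem 4.1: Compilation

Represent a list of atoms by a channel for its predicate names and at most $\beta$ coordinates per atom. We store membership in the sets $F_i$ and the relation $p\in M(t)$ for every list that represents $t$. This needs $(k+2)\beta$ coordinates. Only the latest $F_i$ and the union of the earlier ones are kept, and each $M(t)$ is written once. The number of channels is therefore bounded.

**Active links.** Write a link as $(c\cup e,\ a,\ c\cup\{q\})$, where $e$ is a list of preconditions of $a$ and $|c|+|e|\le k+1$. Given $c$ and $a$, there are boundedly many choices for $e$ and $q$, which we assign to channels.

Every atom in the test for activity uses only objects of $c$ and $a$. Activity is thus a Boolean combination of equality tests and re-indexed stored tensors, on $k\beta+\alpha$ coordinates. We retain the flags of all active links.

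**Updating $M$.** Let $A(c,e,q)$ be the set of actions $a$ with $e\subseteq\mathit{pre}(a)$ and $q\in\mathit{add}(a)$ for which this link becomes active in the current round. Define
$$\begin{aligned}
N(c,e,q)&=|A(c,e,q)|,\\
N^+(c,e,q,p)&=|\{a\in A(c,e,q):p\in\mathit{add}(a)\}|,\\
N^-(c,e,q,p)&=|\{a\in A(c,e,q):p\in\mathit{del}(a)\}|.
\end{aligned}$$
These tensors have at most $(k+3)\beta$ coordinates.

To compute $N^+$, partition the counted actions into boundedly many patterns. A pattern specifies the schema and, for each atom of $e,q,p$, its first position in the appropriate ground precondition or effect list. For a fixed pattern, all arguments of $e,q,p$ are designated parameters of $a$.

Membership in the pattern, together with activity, is a Boolean tensor on $(c,a)$. Sum out the parameters that are not designated, and re-index the result by $(c,e,q,p)$. Multiply by the test that coordinates designating the same parameter are equal. Adding over all patterns gives $N^+$. No step uses more than $B^*$ coordinates. The tensors $N$ and $N^-$ are computed in the same way.

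An atom $p$ belongs to $M(c\cup e)[a]$ for every $a\in A(c,e,q)$ exactly when
$$N^-=0\quad\text{and}\quad\big(p\in M(c\cup e)\ \text{ or }\ N^+=N\big).$$
To obtain $p\in M(t')$, quantify this condition universally over $e$, and take the conjunction over all decompositions $t'=c\cup\{q\}$. There are boundedly many decompositions, because their atoms are entries of the list $t'$, and equality tests recognize them. Likewise, $t'\in F_i$ exactly when $N>0$ for some decomposition and some $e$. One round therefore takes $O(1)$ layers.

**Choosing an action.** After $\hat T$ forward rounds, compute $\mathit{Goal}^1,\dots,\mathit{Goal}^{\hat T}$ successively from the retained links. Each step quantifies a tensor on $(c,a)$ and re-indexes the result. The test $M(t)\subseteq s$ uses $(k+2)\beta$ coordinates.

A nullary flag records whether $j(s)$ has been reached. At that step, quantify out $c$ and give score $1$ to the recommended actions. All other actions have score $0$. Each backward step takes $O(1)$ layers, and Theorem 3.1 gives optimality. ∎

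## C Proofs of the Lower Bounds

All arithmetic on bits is over $\mathbb F_2$.

### C.1 Moving a Parity Defect

Let $G=(V,E)$ be a connected graph of treewidth at least $B$, and let $\rho\in V$. For $f\in\mathbb F_2^E$, put $\partial f(v)=\sum_{e\ni v}f(e)$.

**Lemma C.1.** Let $\mathfrak A_0,\mathfrak A_1$ be structures on a set $U$, and let $\kappa:U\to V$. Suppose that $\mathbb F_2^E$ acts on $U$ with the following properties.

1. The action preserves $\kappa$, and $f\cdot o$ depends only on $o$ and the values of $f$ on the edges at $\kappa(o)$.
2. If $\partial f=\mathbf 1_\rho+\mathbf 1_w$, then $f$ is an isomorphism between the restrictions of $\mathfrak A_0$ and $\mathfrak A_1$ to $U\setminus\kappa^{-1}(w)$.

Then Duplicator survives the $B$-pebble game forever. Her bijections fix every *rigid* object, meaning every object fixed by the whole group.

*Proof.* By Seymour and Thomas (1993), one can assign to each $K\subseteq V$ with $|K|\le B$ a component $\eta(K)$ of $G-K$, such that $K\subseteq K'$ implies $\eta(K')\subseteq\eta(K)$.

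Let $K$ be the image under $\kappa$ of the pebbled objects. Duplicator maintains $f$ and $w\in\eta(K)$ such that $\partial f=\mathbf 1_\rho+\mathbf 1_w$ and every pebbled pair has the form $(o,f\cdot o)$. Initially $f=0$ and $w=\rho$. Discarding pairs preserves this invariant.

For each $v\in V$, choose a path inside $\eta(K)$ from $w$ to $\eta(K\cup\{v\})$. Add its edge indicator to $f$, obtaining $f_v$. Duplicator offers $o\mapsto f_{\kappa(o)}\cdot o$, which permutes each fiber of $\kappa$. The paths avoid $K$, so the existing pairs are unchanged. If Spoiler chooses $o$, then $f_{\kappa(o)}$ restores the invariant. By property 2, the position is a partial isomorphism. ∎

Such strategies can be played *side by side*. Suppose two structures are divided into corresponding parts, and Duplicator has a strategy or an isomorphism for each pair of parts. Suppose also that atoms meeting several parts involve only objects whose images never change, and that these atoms correspond. Then she survives by offering the union of her bijections.

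### C.2 Proof of Theorem 5.1

**Static atoms.** Let $G$ be the complete graph on $X\sqcup Y$, where $|X|=k\beta$ and $|Y|=\max\{\alpha,3\beta\}$. Its treewidth is $B^*-1$. Fix a vertex $\rho$.

The objects of $\mathfrak A_b$ are the pairs $(v,\sigma)$, where $\sigma$ assigns a bit to each edge at $v$. There are three kinds of static predicate.

- $\mathit{valid}_v$ holds of $(v,\sigma)$ if the parity of $\sigma$ is $b$ for $v=\rho$, and $0$ for $v\ne\rho$.
- $\mathit{adj}$ joins objects at distinct vertices that agree on their common edge.
- $\mathit{shift}_{v,\delta}$ joins $(v,\sigma)$ to $(v,\sigma+\delta)$.

Lemma C.1 applies with $B=B^*-1$, with $\kappa(v,\sigma)=v$, and with $f$ acting by addition. The initial state is the disjoint union of $\mathfrak A_0$ and $\mathfrak A_1$, together with a nullary atom $\mathit{tok}_0$.

**Actions.** The schemas form a sequence of stages. Stage $i$ requires and deletes an atom with predicate $\mathit{tok}_{i-1}$, and adds one with predicate $\mathit{tok}_i$. This *token* holds at most $\beta$ objects, and is empty unless stated otherwise. No other atom is ever deleted.

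Let $H=\{\delta_1,\dots,\delta_N\}$ be a linear space of shifts, with $\delta_1=0$, and put $\delta_0=0$. A *walk through $H$* consists of $N$ stages. The $i$-th stage shifts the token by $\delta_i+\delta_{i-1}$ and marks the resulting tuple. The walk marks exactly the coset of its starting tuple, beginning with that tuple.

Split $X$ into $k$ groups of size $\beta$. The stages are as follows.

1. For $j=1,\dots,k$, *load* a tuple $\bar o$ with one valid object for each vertex of the $j$-th group. Add $R_j(\bar o)$ and the unary marks $\mathit{sel}_v(o_v)$.
2. For each pair of vertices of $X$, check that their selected objects are adjacent.
3. For each $y\in Y$, put a valid object at $y$ in the token. Check its adjacency to each selected object, one per stage. Walk through the space $H_y$ of even-weight shifts that vanish on the edges to $X$, marking with $\mathit{ok}_y$. Then empty the token.
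4. Call a tuple on a subset of $Y$ *good* if its entries are marked $\mathit{ok}$ and are pairwise adjacent.
   - If $\alpha\ge3\beta$, one stage requires a good tuple on all of $Y$.
   - Otherwise, split $Y$ into groups $Y_0,Y_1,Y_2$ of size $\beta$. Let $H$ consist of the shifts on $Y_0$ that have even weight at each vertex, agree on edges inside $Y_0$, vanish towards $X$, and have even total weight towards $Y_1$. Put a good tuple on $Y_0$ in the token and walk through $H$, marking with a $\beta$-ary predicate $Q$. Then replace the token successively by good tuples on $Y_1$, $Y_2$ and $Y_0$, each adjacent in all entries to its predecessor. The last of these stages also requires $Q$ of its new tuple, and leaves the token empty.
5. For $j=k,\dots,1$, one stage requires an atom $R_j(\bar o)$.

The goal is the last token. Every schema has at most $\alpha$ parameters, since $\alpha\ge2\beta$.

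**Failure.** A plan yields one valid object at each vertex, namely the loaded objects and the last good tuples used. Adjacency forces all of them into one copy $\mathfrak A_b$. Their total parity is $b$.

In the first case of step 4, they agree on every edge, so $b=0$. In the second case, they agree on all edges except possibly those between $Y_0$ and $Y_1$. On those edges the two sides have the same total parity, because this parity is constant on the coset marked by $Q$. Again $b=0$. Loading an object of $\mathfrak A_1$ is therefore fatal.

Duplicator can play on the initial state against itself, exchanging the two copies. Her first $\beta$ moves define a bijection on the applicable first actions that changes the copy of the first argument. By Lemma 4.1 it preserves scores. The policy thus fails with probability at least $1/2$.

**Width.** Let the *reference plan* $a_1,\dots,a_T$ always choose the objects $0_v=(v,0)$ of $\mathfrak A_0$. Let $\tau_i$ be its token atom after stage $i$, and put $C_j=\{R_1(\bar0),\dots,R_j(\bar0)\}$. For $k\le i\le T-k$, define
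$$\Omega_i=\mathrm{Opt}(C_k\cup\{\tau_i\}).$$
These are exactly the runs of length $i$ that load the zero tuples and end with $\tau_i$. Call the atoms $\mathit{sel}_v(0_v)$, $\mathit{ok}_y(0_y)$ and $Q(\bar0)$ the *zero marks*.

We claim that, for $i<T-k$, every run in $\Omega_i$ has added each zero mark that the reference plan has added by time $i$.

- For $\mathit{sel}$, this is immediate.
- During a walk, the token determines the starting tuple, which must then be zero.
- After the walk for $y$, the checks show that its starting object lay in $H_y$. So $0_y$ was marked.
- After the walk through $H$, the token is the zero tuple on $Y_1$ or $Y_2$. In both cases the good tuple on $Y_1$ vanishes towards $X$ and $Y_2$, so it has even weight towards $Y_0$. The last tuple of the walk is adjacent to it and hence lies in $H$. So $\bar0$ was marked.

Consequently, for $i<T-k$, appending $a_{i+1}$ maps $\Omega_i$ into $\Omega_{i+1}$. Moreover, if $p$ is a true static atom or a zero mark, and first holds at reference time $i$, then
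$$\mathrm{Opt}(C_k\cup\{p\})=\Omega_{\max(i,k)}.$$
For $\mathit{ok}$ and $Q$, this holds because the reference plan adds the mark at the first stage of its walk.

We use three kinds of rule.

- *Loads.* The head is $R_j(\bar0)^{C_{j-1}}$, the action is $a_j$, and there are no additional constraints. Every set in (S1) and (S3) has the unique optimal run $a_1\cdots a_{j-1}$, so the rule is SOS.
- *Stages $k<i\le T-k$.* The head is $\tau_i$ or a zero mark first added at time $i$, under the constraint $C_k$. List $\mathit{pre}(a_i)$ in order of first achievement, with the token last and no additional constraints. Both sides of (S3) equal the same $\Omega_h$, where $h$ is nondecreasing along the list and ends at $i-1$. Appending reference actions gives (S1) and (S2).
- *Stages $i=T-j+1$, for $1\le j\le k$.* The rule is $\tau_i^{C_{j-1}}\leftarrow R_j(\bar0)^{C_{j-1}},\ \tau_{i-1}^{C_j}\ \|\ a_i$. Here (S3) is an identity, and the reference plan gives (S1). Condition (S2) holds because all runs to a given stage have the same length.

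All widths are at most $k$. For closure, use the support $C_{j-1}$ for load $j$, the support $C_k$ for stage $k+1$, and the last subgoal otherwise.

S-GRS descends through the rules of the third kind, performing the loads in order. From then on, a call at reference time $h$ for an atom first achieved at time $i\ge h$ returns $a_{h+1}\cdots a_i$. This follows by induction on $i$, since the subgoals are listed in order of achievement and marks persist. Every subgoal is achieved before its head, so the goal stack never excludes a rule. ∎

### C.3 A Domain of Programs

The fixed domain has four schemas. Each requires $\mathit{next}(u,v)$ and $\mathit{at}(u)$, deletes $\mathit{at}(u)$, and adds $\mathit{at}(v)$.

| Schema | Further preconditions | Further effects |
|---|---|---|
| $\mathit{go}(u,v)$ | $\mathit{skip}(v)$ | delete $\mathit{next}(u,v)$ |
| $\mathit{set}(u,v,z)$ | $\mathit{can}(v,z)$ | add $\mathit{on}(z)$, delete $\mathit{next}(u,v)$ |
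| $\mathit{xor}(u,v,x,y,z)$ | $\mathit{sum}(v,x,y,z)$, $\mathit{on}(x)$, $\mathit{on}(y)$ | add $\mathit{on}(z)$ |
| $\mathit{test}(u,v,x)$ | $\mathit{want}(v,x)$, $\mathit{on}(x)$ | none |

A *program* is an acyclic graph of locations, given by $\mathit{next}$. The agent begins at a start location, and the goal is to be at an end location. A Boolean variable $z$ is represented by two objects $z^0,z^1$. Each location $v$ other than the start carries one instruction, encoded by static atoms:

- "skip" by $\mathit{skip}(v)$, which is also the instruction at the end location;
- "$z:=i$" by $\mathit{can}(v,z^i)$, and "choose $z$" by both such atoms;
- "$z:=x+y$" by the four atoms $\mathit{sum}(v,x^i,y^j,z^{i+j})$;
- "test $x=b$" by $\mathit{want}(v,x^b)$.

Call an optimal plan $a_1,\dots,a_T$ through locations $u_0,\dots,u_T$ *forced* if it has two properties.

- **(F1)** Every run ending at $u_i$, with $i<T$, has visited exactly $u_0,\dots,u_i$.
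- **(F2)** Each precondition $\mathit{on}(x)$ of the plan either belongs to $s_0$, or has an index $i$ such that a step of a run adds it exactly when that step enters $u_i$.

**Lemma C.2.** A problem with a forced plan has closed SOS width $0$.

*Proof.* Give index $0$ to the atoms of $s_0$, index $i$ to $\mathit{at}(u_i)$, and the index from (F2) to the remaining preconditions. For each atom of index $i\ge1$, take a rule with that head, action $a_i$ and no constraints. List the static precondition first, then $\mathit{next}(u_{i-1},u_i)$, then the $\mathit{on}$ atoms by index, and finally $\mathit{at}(u_{i-1})$.

Every reachable state that contains a listed atom contains all earlier atoms of the list. For the $\mathit{on}$ atoms, this follows from (F1) and (F2). An edge into an xor or test location is never deleted. Any other edge is deleted only when its source is left, and the source is never revisited. This proves (S3), even with arbitrary atoms added on both sides.

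The optimal runs for an atom of index $h<T$ are exactly the runs ending at $u_h$. By (F1) and (F2), each can be continued with $a_{h+1},a_{h+2},\dots$. Continuing up to $u_{i-1}$ deletes none of the listed atoms, so (S1) and (S2) hold. The last subgoal gives closure.

Finally, S-GRS called at time $h$ of the plan on an atom of index $i\ge h$ returns $a_{h+1}\cdots a_i$. This follows by induction on $i$: the subgoals have nondecreasing indices below $i$, and those already achieved still hold. ∎

### C.4 Parity Programs and Proof of Theorem 5.3(b)

Take a cubic graph with $O(B)$ vertices and treewidth at least $B$. Cubic expanders provide such graphs (Grohe and Marx, 2009). Listing the three edges at each vertex in turn gives a word $e_1\cdots e_N$ in which every letter occurs twice. Insert new letters $d_0,\dots,d_N$ to form
$$w_1\cdots w_L\;=\;d_0\ \ e_1d_1d_0\ \ e_2d_2d_1\ \cdots\ e_Nd_Nd_{N-1}\ \ d_N .$$

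The program $\Pi_b$ is a path whose variables are the letters and $z_0,\dots,z_L$. It begins with a skip and $z_0:=0$. For $i=1,\dots,L$, it chooses $w_i$ if this is the first occurrence of that letter, and then computes $z_i:=z_{i-1}+w_i$. It ends by testing $z_L=b$. Every letter occurs twice, so the test passes for all choices if $b=0$, and for none if $b=1$.

Let $G$ have vertices $0,\dots,L+1$, edges $z_i=\{i,i+1\}$, and an edge joining the two occurrences of each letter. Contracting segments of the path shows that the cubic graph is a minor of $G$. Hence $G$ has treewidth at least $B$. Put $\rho=L+1$.

Let $f$ fix all locations and send $x^i$ to $x^{i+f(x)}$. Let $\kappa$ send the location assigning $z_i$ to $i$, the test to $\rho$, and both values of each variable to one endpoint of its edge. On other locations $\kappa$ is arbitrary.

The instruction at a vertex $v\ne\rho$ is preserved exactly when $\partial f(v)=0$. The test of $\Pi_0$ becomes that of $\Pi_1$ exactly when $\partial f(\rho)=1$. All other atoms are always preserved. Thus Lemma C.1 applies to $\Pi_0$ and $\Pi_1$, and all locations are rigid.

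**The problem.** Place each xor instruction between "$m:=0$" and "test $m=0$", using a new variable $m$ each time. The new objects are rigid. Let the start lead to disjoint copies of $\Pi_0$ and $\Pi_1$, and let both lead to the end. There are $O(B)$ objects.

Duplicator exchanges the two copies, so the two first actions have equal scores. One of them is fatal.

**Width.** Let $u_0,\dots,u_T$ be the path through $\Pi_0$. Every run ending at $u_i$, for $i<T$, has length $i$ and extends to $u_{i+1}$. The singletons $\{\mathit{at}(u_i)\}$ therefore form a tuple chain in the sense of Lipovetzky and Geffner.

For SOS width, use the plan that always chooses $0$. For skip, assignment, choice and $m$-test locations, take rules ordered as in Lemma C.2, with heads $\mathit{at}(u_i)$ and $\mathit{on}(m^0)$. They are SOS because every run along $\Pi_0$ can be extended and switches on each $m^0$ that it passes.

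For an xor location, let $x$ be the operand assigned first and $y$ the other operand. After the static and $\mathit{next}$ atoms, list
$$\mathit{on}(x^0),\qquad \mathit{on}(y^0)^{\{\mathit{on}(x^0)\}},\qquad \mathit{at}(u_{i-1})^{\{\mathit{on}(x^0),\,\mathit{on}(y^0)\}}.$$
For the final test, after the static and $\mathit{next}$ atoms, list $\mathit{at}(u_{i-1})$ and then $\mathit{on}(z_L^0)^{\{\mathit{at}(u_{i-1})\}}$. Both rules have head $\mathit{at}(u_i)^\emptyset$.

Condition (S3) holds because the atoms omitted from these constraints are true in every reachable state. Condition (S2) holds because all runs to a location have equal length. Every run that computes $z_L$ obtains $0$, so the only nontrivial case of (S1) is this: a run that has just assigned $x=0$ must extend to one that assigns $y=0$.

At the first occurrence of a letter, $y$ is that letter and can be chosen freely. At a second occurrence, $x$ is the letter, and $y$ is the sum of the letters seen exactly once so far. By the placement of the letters $d_j$, this sum either contains a letter chosen after $x$, or is just $x=d_N$. In both cases $y=0$ can be achieved.

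S-GRS calls the rule for an xor location only from the following $m$-test, after achieving $\mathit{on}(m^0)$. By induction, it has then executed the all-zero plan up to that location, so every subgoal of the xor rule already holds. Hence S-GRS succeeds with rules of width at most $2$. ∎

### C.5 Proof of Theorem 5.3(a)

We use the programs $\Pi_b$ without the variables $m$.

A *lock of type $c$* is a copy of $\Pi_c$ whose choice locations have been taken off its path. They remain as objects, with their $\mathit{can}$ atoms. If each letter of a lock has exactly one value switched on, the lock can be traversed if and only if $c=0$.

Obtain $\Gamma_b$ from $\Pi_b$ by replacing each "choose $e$" with a skip followed by two parallel branches. Branch $(e,i)$ consists of a fresh lock followed by "$e:=i$". The two branches rejoin at the next location. Whatever the locks are, $\Gamma_1$ cannot be traversed.

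For $c\in\{0,1\}$, construct a *side* $S_c$. It consists of an entry skip, a *preparation path*, and a skip that forks into copies of $\Gamma_0$ and $\Gamma_1$. The locks in both copies are set up as follows.

- Every branch $(e,0)$ has a lock of type $0$, with the value $0$ of each of its letters switched on in $s_0$.
- Every branch $(e,1)$ has a lock of type $c$, with no value switched on.

The preparation path passes through all choice locations of the locks in the branches $(e,1)$, in the same order on both sides. The start leads to both sides, and all four copies of $\Gamma_b$ lead to the end. There are $O(B^2)$ objects.

**The width is $0$.** All paths from start to end have the same length. In $S_1$, no branch $(e,1)$ can be traversed. Consider a plan through $S_1$, its copy of $\Gamma_0$, and all branches $(e,0)$. It satisfies (F1).

This plan reads none of the values chosen during preparation. Every value it reads is either on initially or is produced as $0$ by every run through the relevant location. Thus (F2) holds, and Lemma C.2 applies.

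**The first decision.** The two sides are identical except for the types of the locks in the branches $(e,1)$. Duplicator exchanges the sides, playing Lemma C.1 side by side on those locks. The only atoms connecting a lock to the rest are $\mathit{next}$ atoms, and locations are rigid. The two first actions therefore have equal scores. With probability $1/2$ the policy enters $S_0$, and it then reaches the fork of $S_0$.

**The second decision.** Let $s$ be any state reached at this fork. Every $\mathit{next}$ atom of the preparation path has been deleted. Every lock in $S_0$ has type $0$, with exactly one value of each letter switched on.

In a given lock, let $f$ assign these values to the letters and the corresponding partial sums to the variables $z_i$. Then $\partial f=0$. Applying $f$ preserves the instructions of the lock and changes all switched-on values to $0$. Up to an isomorphism fixing every location, we may therefore assume that all locks in $S_0$ are identical.

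We now apply Lemma C.1 to the copies of $\Gamma_0$ and $\Gamma_1$ in $S_0$. Let $f$ act on the values outside the locks as in Appendix C.4. Whenever $f(e)=1$, let it also exchange the branches $(e,0)$ and $(e,1)$, including all objects of their locks. On these branches, set $\kappa=\kappa(e^0)$.

Exchanging the branches together with $e^0$ and $e^1$ preserves all atoms involving the branches. The hypotheses of the lemma thus hold as before. The first and last locations of $\Gamma_b$ are rigid, so Duplicator can exchange the two copies while fixing the rest of $s$.

A network that reads only $(s,g)$ consequently gives equal scores to entering $\Gamma_0$ and entering $\Gamma_1$. Its total failure probability is at least $1/4$. ∎

### C.6 Proof of Theorem 5.2

Put $K=B+1$. For invertible $W\times W$ matrices $A_1,\dots,A_J$ over $\mathbb F_2$, where $J\ge2$, define a path program $\Lambda_b$ as follows.

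After a skip, it sets the $W$ coordinates of a vector $x_0$ to zero. These variables have *level* $0$. Block $j$ then computes $x_j=A_jx_{j-1}$. It first obtains a zero variable by adding a coordinate of $x_{j-1}$ to itself. It forms each output by adding the required inputs to this zero one at a time, always into a new variable. The block has at most $W^2+1$ variables, all of level $j$. Finally, the program tests $\mathit{out}=b$, where $\mathit{out}$ is the first coordinate of $x_J$.

Let the start lead to $\Lambda_0$ and $\Lambda_1$, and let both lead to the end. The plan through $\Lambda_0$ is forced, and entering $\Lambda_1$ is fatal. We have $J\le T=O(W^2J)$ and $n=O(T)$.

Regard each variable as a linear form in an arbitrary input $x_0$. A *solution* is the assignment obtained by evaluating all these forms at one input.

**Claim.** For some $W=O(B\log B)$, independent of $J$, the matrices can be chosen so that the following holds for every $j$. If $S^-$ and $S^+$ each contain at most $K$ variables, with levels in $[j-K,j-1]$ and $[j+1,j+K]$ respectively, then their spans intersect trivially.

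*Proof.* Choose $2K+1$ independent uniform invertible matrices and repeat them periodically in both directions. It suffices to prove the claim for this infinite program, and for $j$ in one period.

Condition on all the matrices except $A_j$. The variables on the left are then fixed linear forms in $x_{j-1}$, and those on the right are fixed linear forms in $x_j$. On each side there are at most $(K(W^2+1)+1)^K$ sums of at most $K$ variables. For nonzero forms $\lambda$ and $\mu$, the probability that $\mu A_j=\lambda$ is $1/(2^W-1)$. The total failure probability is therefore at most
$$\frac{(2K+1)\,\big(K(W^2+1)+1\big)^{2K}}{2^W-1},$$
which is less than $1$ for a suitable $W=O(B\log B)$. ∎

In particular, given any two solutions, some solution agrees with the first on $S^-$ and with the second on $S^+$.

**Duplicator's strategy.** She plays between $\Lambda_0$ and $\Lambda_1$, fixing locations and sending $z^i$ to $z^{i+f(z)}$. Let $S$ consist of $\mathit{out}$ and the variables with a pebbled value, so that $|S|\le K$. Divide $S$ into *clusters*, one for each maximal interval of occupied levels. Duplicator maintains a threshold $\theta$, initially $J-1$, and three conditions on $f:S\to\mathbb F_2$:

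1. On each cluster, $f$ agrees with some solution.
2. $f(\mathit{out})=1$.
3. $f$ vanishes at levels at most $\theta$.

These conditions hold initially, since $\mathit{out}$ is a nonzero form. They persist when pairs are discarded.

To define her next bijection, she specifies $f(y)$ separately for each variable $y\notin S$. Let $j$ be the level of $y$.

- If $j\le\theta-K$, the cluster of $y$ in $S\cup\{y\}$ lies entirely at levels at most $\theta$. She uses the zero solution.
- Otherwise, if level $j$ is already occupied, she uses the solution of its cluster.
- Otherwise, $y$ joins at most two clusters, one ending at level $j-1$ and one starting at level $j+1$. By the claim, a single solution agrees with $f$ on both. She uses that solution.

After Spoiler's choice, the three conditions hold with $\theta$ replaced by $\theta-K$.

The variables of an xor instruction occupy at most two consecutive levels, so condition 1 preserves its atoms among the pebbled objects. Condition 2 matches the two final tests. Condition 3 preserves the initial assignments as long as $\theta\ge0$. Duplicator therefore survives $\lfloor(J-1)/K\rfloor$ rounds.

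Playing side by side, she can exchange $\Lambda_0$ and $\Lambda_1$ in the initial state for this many rounds. By Lemma 4.1, the two first actions have equal scores whenever the depth is at most $(J-1)/K$. Since $T=O(W^2J)$ and $W=O(B\log B)$, this quantity is $\Omega\big(T/(B^3\log^2B)\big)$. ∎
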